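# On the number of funding rounds in a dividend problem with random funding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with a compound Poisson surplus pays dividends until ruin. It can raise capital, at a price $\phi\ge1$ per unit, when an investor arrives according to an independent Poisson process. We ask how many offers it must be allowed to accept during its life. We assume a positive safety loading and a Cramér condition on the claims at the level of the investors' intensity, and we let the discount rate $\delta$ tend to zero with the other parameters fixed. For $\phi>1$ and a fixed initial surplus, a limit of $n\ge1$ rounds costs an explicit multiple of the $n$-fold iterated logarithm of $1/\delta$, up to an error bounded in $n$ and $\delta$. To come within any fixed amount of the unrestricted value, $\log^*(1/\delta)+O(1)$ rounds are then necessary and sufficient. For $\phi=1$ the required number is of exact order $1/\delta$.

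## 1 Introduction and first considerations

### 1.1 Overview

This article concerns the dividend problem with random funding of Strini & Thonhauser [13]. Investors appear with intensity $\beta$, and only then can the insurer raise capital, paying $\phi\ge1$ per unit. Dividends can be paid at any time, and ruin is observed immediately. For exponential claims, [13] shows that it is optimal to pay dividends above one level and to accept every offer made below a second level. This strategy is found with the help of a numerical device, an embedded problem in which only the first $n$ investors can be used.

We turn the device into a question. Suppose that the insurer may decline any number of offers but can accept at most $n$. What does this restriction cost, and how large must $n$ be to make it harmless?

The answer depends sharply on the transaction costs. Let $V_n$ be the restricted value and $V$ the unrestricted one. Under the loading and Cramér condition (C) below, for $\phi>1$ and fixed $x$, we prove that
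$$V(x)-V_n(x)=\phi\,p(x)\Big(\frac1R-\frac1Q\Big)\underbrace{\log\cdots\log}_{n\text{ times}}\frac1\delta+O(1)\qquad(\delta\to0),$$
uniformly in $n\geq1$, with the logarithms cut off at zero. Here $R<Q$ are two Lundberg exponents, and $p(x)$ is the probability of surviving until the first investor arrives. For every fixed tolerance, the number of rounds needed is $\log^*(1/\delta)+O(1)$, where $\log^*z$ counts the logarithms that bring $z$ down to at most $1$. For $\phi=1$ it is of order $1/\delta$.

The mechanism is as follows. When the surplus falls too low the insurer spends a round, and thereby loses the value of that round. With light-tailed claims, the buffer worth holding against a loss grows like the logarithm of the loss, and the cost of a buffer is essentially its size. So each additional round replaces the excess cost by its logarithm. The recursion starts from ruin, which destroys a value of order $1/\delta$.

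The case $n=0$ is the classical problem of Gerber [5]; see also Azcue & Muler [3] and Schmidli [12]. Gerber, Shiu & Smith [7] approximate its optimal barrier by Cramér–Lundberg asymptotics, and the level $(2/R)\log(1/\delta)$ that we meet for $n=0$ is not new. Capital injections that are possible at all times are studied by Kulenko & Schmidli [10], Gajek & Kuciński [4] and, recently, Loeffen & Palmowski [11]. Randomly arriving capital appears in the diffusion model of Hugonnier et al. [8] and, without dividends, in Zhang et al. [14]. None of these papers on injections limits their number. Junca et al. [9] constrain the expected discounted amount injected, which is a different restriction. We know of no earlier result on the dependence of the value on the number of rounds. An iterated-logarithm trade-off of similar form is known for rounds of adaptivity in bandit problems, see Agarwal et al. [1].

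Our estimates hold against all admissible strategies and need no shape condition on the claim distribution. We do not identify exactly optimal strategies, and heavy tails are not covered.

The rest of this section sets up the problem and rewrites it in terms of costs. Section 2 gives matching bounds for these costs and then treats $\phi=1$ (Theorem 1) and $\phi>1$ (Theorems 2 and 3). The verification theorem behind the lower bounds is proved in Section 3. Section 4 contains an example.

### 1.2 Model setup

Let $N$ and $B$ be Poisson processes with intensities $\lambda,\beta>0$, and let $Y,Y_1,Y_2,\dots$ be identically distributed positive claims. All of them are independent, and we use the completed natural filtration of the claims process and $B$. The uncontrolled surplus is
$$X^0_t=x+ct-S_t,\qquad S_t=\sum_{i=1}^{N_t}Y_i .$$
We write $\tau_0$ for its ruin time and $Z$ for the first jump time of $B$.

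A strategy consists of an adapted, nondecreasing, left-continuous dividend process $L$ with $L_0=0$ and a previsible funding height $f\ge0$. We put
$$I_t=\int_0^tf_u\,dB_u,\qquad X_t=X^0_t-L_t+I_t,\qquad \tau=\inf\{t\ge0:X_t<0\}.$$
The strategy is admissible if dividends never cause ruin and $\mathbb E\int_0^\tau e^{-\delta t}(dL_t+dI_t)<\infty$. A *round* is a jump of $I$ before $\tau$.

The generator of $X^0$ is
$$\mathcal Ag(x)=cg'(x)+\lambda\mathbb E[g(x-Y)-g(x)],$$
where $g'$ is the right derivative. It multiplies $e^{-rx}$ by $\kappa(r)=\lambda(\mathbb Ee^{rY}-1)-cr$. Throughout the paper we assume:

**(C)** $m:=c-\lambda\mathbb EY>0$, and there is $Q>0$ with $\kappa(Q)=\beta$ and $\mathbb E[Ye^{QY}]<\infty$.

The second part holds for every $\beta$ if the claims are gamma, phase-type or bounded. By convexity there is a unique $R\in(0,Q)$ with $\kappa(R)=0$. We set
$$\gamma=\frac1R-\frac1Q,\qquad \omega=\frac{\lambda\mathbb EY^2}{2m},\qquad p(x)=\mathbb P_x(Z<\tau_0)\ge\frac{\beta}{\beta+\lambda},$$
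and
$$\ell=\ell_1=\log\frac1\delta,\qquad \ell_{n+1}=\log(\ell_n\vee1),\qquad \ell_\infty=0,\qquad \log^*\frac1\delta=\min\{n\ge1:\ell_n\le1\}.$$

The letters $K$ and $k$ denote positive constants that depend only on $c,\lambda,\beta,\phi$ and the law of $Y$. They may change from line to line unless they carry an index. We always take $\delta\le\delta_0$, where $\delta_0<1$ depends on the same data.

### 1.3 Optimization problem and value functions

For $n\in\{0,1,\dots,\infty\}$ let $\Theta_n$ be the set of admissible strategies with at most $n$ rounds almost surely. Define
$$J(x;L,f)=\mathbb E_x\int_0^\tau e^{-\delta t}(dL_t-\phi\,dI_t),\qquad V_n(x)=\sup_{(L,f)\in\Theta_n}J(x;L,f),$$
with $V_n=0$ on $(-\infty,0)$. Then $V=V_\infty$ is the value function of [13]. We study
$$n_\varepsilon(x,\delta)=\min\{n:V(x)-V_n(x)\le\varepsilon\}.$$

For $x,h\ge0$ we have $x\le V_n(x)\le x+c/\delta$. Paying out $h$, or waiting for $h/c$ time units, shows that
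$$V_n(x)+h\le V_n(x+h)\le e^{(\lambda+\delta)h/c}V_n(x).$$
Hence $V_n$ is continuous on $[0,\infty)$. The usual conditioning and pasting argument (see [3, 12]) gives the dynamic programming principle: if $(L,f)\in\Theta_n$ uses $\nu$ rounds up to a stopping time $T$, then
$$J(x;L,f)\le\mathbb E_x\Big[\int_0^{T\wedge\tau}e^{-\delta t}(dL_t-\phi\,dI_t)+e^{-\delta(T\wedge\tau)}V_{n-\nu}(X_{T\wedge\tau})\Big]\le V_n(x).\tag{1}$$
Terminal terms at time $\infty$ are zero, and $\infty-\nu=\infty$.

As is customary in storage control, we pass from rewards to costs. Put
$$C_n(x)=x+\frac m\delta-V_n(x),\qquad \underline C_n=\inf_{x\ge0}C_n(x).$$
The function $C_n(x)$ is nonincreasing in $x\ge0$ and in $n$. We integrate $e^{-\delta t}(X_t+m/\delta)$ by parts and use that $X_t^0-mt$ is a martingale. The boundary term at infinity vanishes by admissibility, since $X_t\le x+ct+I_t$. Thus (1) becomes
$$C_n(x)\le\mathbb E_x\Big[\int_0^{T\wedge\tau}e^{-\delta t}\big(\delta X_t\,dt+(\phi-1)\,dI_t\big)+e^{-\delta(T\wedge\tau)}C_{n-\nu}(X_{T\wedge\tau})\Big]\le x+\frac m\delta-J(x;L,f).\tag{2}$$
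The insurer pays interest on its reserve, transaction costs on its funding, and $m/\delta+X_\tau$ at ruin.

Lower bounds for $C_n$ come from an inequality of Hamilton–Jacobi–Bellman type. Let $w:\mathbb R\to(-\infty,m/(2\delta)]$ be continuous and of at most quadratic growth. Suppose that on $[0,\infty)$ it is bounded, nonincreasing, Lipschitz and right differentiable. We call $w$ an *$n$-subsolution* if
$$(\mathcal A-\delta)w(x)+\delta x\ge\beta\Delta_n(x)+\omega\delta\qquad(x\ge0),\tag{3}$$
where
$$\Delta_n(x)=\begin{cases}0,&n=0,\\ (w(x)-\underline C_{n-1})^+,&1\le n<\infty,\\ \sup_{y\ge x}\{w(x)-w(y)-(\phi-1)(y-x)\},&n=\infty.\end{cases}$$
Theorem 4 shows that such a function satisfies $w\le C_n$ on $[0,\infty)$. The next lemma provides one building block.

**Lemma 1.** *There is a nonincreasing Lipschitz function $\Psi:\mathbb R\to[0,m/(4\delta)]$ with $\Psi(\infty)=0$ which is $C^1$ on $[0,\infty)$, solves $(\mathcal A-\delta)\Psi=\beta\Psi$ there, and satisfies*
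$$\min\{\Psi(x+1),-\Psi'(x)\}\ge k\,\delta^{-1}e^{-Qx}\qquad(0\le x\le2\ell/Q).$$

*Proof.* Let $\psi_q(x)=\mathbb E_xe^{-q\tau_0}$, which equals $1$ for $x<0$. This function is nonincreasing. On $[0,\infty)$ it is absolutely continuous, with $\mathcal A\psi_q=q\psi_q$ almost everywhere. The martingale $e^{-\beta t-QX^0_t}$ gives
$$\psi_\beta(x)=\mathbb P_x(\tau_0<Z)\le e^{-Qx}\qquad(x\in\mathbb R).\tag{4}$$
Under (C), Cramér's estimate with discounting states that $e^{Qx}\psi_\beta(x)$ has a positive limit as $x\to\infty$; see [6] and [2, Chapter XII]. Hence $\psi_\beta(x)\ge ke^{-Qx}$ for $x\ge0$.

Jensen's inequality gives $\psi_{\beta+\delta}\ge\psi_\beta^{1+\delta/\beta}$. Since $\delta\ell$ is bounded, there is $k_0\in(0,1]$ with
$$\psi_{\beta+\delta}(x)\ge k_0e^{-Qx}\qquad(0\le x\le3\ell/Q).$$
Choose $h$ with $e^{-Qh}=k_0/2$ and put
$$\Psi(x)=\frac m{4\delta h}\int_0^h\psi_{\beta+\delta}(x+z)\,dz.$$
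The equation for $\Psi$ follows by integration. For $0\le x\le2\ell/Q$, the last bound and (4) give
$$\Psi(x+1)\ge\frac{mk_0}{4\delta}e^{-Q(x+1+h)},\qquad -\Psi'(x)=\frac{m}{4\delta h}\big(\psi_{\beta+\delta}(x)-\psi_{\beta+\delta}(x+h)\big)\ge\frac{mk_0}{8\delta h}e^{-Qx}.\qquad\square$$

## 2 Solution of the problem for small discount rates

Both bounds use one family of levels. For $\theta\in[-\ell,\ell]$ let
$$s(\theta)=\frac{\ell-\theta}Q,\qquad a(\theta)=\frac\ell Q+\gamma\theta,\qquad b(\theta)=a(\theta)+\frac\ell R .$$
One may think of $e^\theta$ as the price of spending a round. Then $s$ is the level below which capital is sought, $a$ is the level at which the insurer is adequately capitalized, and $b$ is the dividend barrier. Omitting the argument, we have $0\le s\le b\le2\ell/R$, $s\le2\ell/Q$ and
$$e^{-Qs}=\delta e^\theta,\qquad e^\theta e^{-R(x-s)}=e^{R(a-x)}=\delta e^{R(b-x)}.\tag{5}$$

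### 2.1 A lower bound for the costs

**Proposition 1.** *Let $\phi\ge1$. There is a constant $K_1$ with the following property. Suppose that $\theta\in[-\ell,\ell]$ and that one of these conditions holds:*

- *(a) $n=0$;*
- *(b) $1\le n<\infty$ and $\underline C_{n-1}\ge b(\theta)-K_1+e^\theta$;*
- *(c) $n=\infty$, $\phi>1$ and $\theta=0$;*
- *(d) $n=\infty$ and $\theta=-\ell$.*

*Then*
$$C_n(x)\ge b(\theta)-K_1+k\big(e^{R(a(\theta)-x)}-1\big)^+\qquad(x\ge0).\tag{6}$$
*Moreover, $C_n\ge\Psi\ge0$ on $[0,\infty)$ for every $n$.*

The constant $K_1$ is the same in (b) and in (6), so no error accumulates when the proposition is iterated.

*Proof.* Let $\rho\in(R,Q]$ solve $\kappa(\rho)=\delta$. Convexity gives $\rho-R\le\delta/\kappa'(R)$. Put
$$w=b-K_1+\Psi+g-q,\qquad g(x)=\eta e^\theta e^{-\rho(x-s)^+},\qquad q(x)=\frac\delta{2m}\big((b-K_0-x)^+\big)^2 .$$
We first choose a small constant $\eta\le\min\{1/2,m/8\}$, then a large constant $K_0$, and finally $K_1=K_0+2\omega+2\beta$. For small $\delta$,
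$$w\le\frac{2\ell}R+\frac m{4\delta}+\frac\eta\delta\le\frac m{2\delta}.$$

*Monotonicity.* For $0\le x<s$, Lemma 1 and (5) give
$$-\Psi'(x)\ge ke^\theta e^{Q(s-x)}\ge ke^{R(a-x)}.$$
For $s\le x\le b$ we have $-g'(x)\ge\frac12\eta Re^{R(a-x)}$, because $(\rho-R)b\to0$ as $\delta\to0$. On the other hand,
$$-q'(x)=\frac\delta m(b-K_0-x)^+\le\frac{\delta}{mR}e^{R(b-K_0-x)}=\frac{e^{-RK_0}}{mR}e^{R(a-x)}.$$
For small $\eta$ and then large $K_0$, it follows that $-w'(x)\ge\frac14\eta Re^{R(a-x)}$ on $[0,b]$. On $[b,\infty)$ we have $q=0$, and $w$ decreases to $b-K_1$. By integration, $w$ dominates the right side of (6) with $k=\eta/4$.

*The generator.* Let
$$u(x)=e^\theta e^{-Q(x-s)^+}=\min\{e^\theta,\delta^{-1}e^{-Qx}\}.$$
The function $\tilde g(x)=\eta e^\theta e^{-\rho(x-s)}$ solves $(\mathcal A-\delta)\tilde g=0$. It equals $g$ on $[s,\infty)$, and $0\le\tilde g(z)-g(z)\le\eta e^\theta e^{-Q(z-s)}$ for all real $z$. Below $s$ the function $g$ is constant. In both ranges,
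$$(\mathcal A-\delta)g\ge-\eta\omega_1u,\qquad\omega_1=1+\lambda\mathbb Ee^{QY}.$$
Since $q''\le\delta/m$, Taylor's formula gives
$$\mathcal Aq(x)\le mq'(x)+\omega\delta=-\delta(b-K_0-x)^++\omega\delta.$$
Adding up, and using $q\ge0$, we find
$$(\mathcal A-\delta)w(x)+\delta x\ge\beta\Psi(x)-\eta\omega_1u(x)+(2\beta+\omega)\delta .$$
So (3) holds for small $\eta$ once we show that
$$\Delta_n\le\Psi-k_1u+2\delta\tag{7}$$
for a constant $k_1>0$ that does not depend on $\eta$ or $K_0$.

*The funding term.* We have $u(x)\le\delta$ for $x\ge2\ell/Q$. Together with Lemma 1 this yields
$$\Psi(x)\ge\Psi(x+1)\ge ku(x)-\delta\qquad(x\ge0).\tag{8}$$
This proves (7) in case (a). In case (b),
$$w-\underline C_{n-1}\le\Psi-(1-\eta)e^\theta\le\Psi-u/2,$$
and (8) covers the positive part.

In the remaining cases we use that $-q$ is nondecreasing. In case (c), take $\eta Q\le(\phi-1)/2$. Then $g(x)-g(y)\le\frac{\phi-1}2(y-x)$ for $y\ge x$. Distinguishing $y\le x+1$ from $y>x+1$ gives
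$$\Delta_\infty(x)\le\Psi(x)-\min\Big\{\Psi(x+1),\frac{\phi-1}2\Big\},$$
and (7) follows from (8) and $u\le1$. In case (d) both $g$ and $u$ are at most $\delta$, so $\Delta_\infty\le\Psi+\delta\le\Psi-u+2\delta$.

Thus $w$ is an $n$-subsolution, and Theorem 4 gives (6). In case (d) we also have $b=2\ell/Q\to\infty$ and $q(0)\to0$. Hence $C_\infty\ge w\ge\Psi$ on $[0,\infty)$ for small $\delta$, and $C_n\ge C_\infty$ gives the last assertion. $\square$

### 2.2 An alarm strategy

Fix $\theta\in[-\ell,\ell]$, an initial surplus $x\in[s,b]$ and a target $y\ge s$. One cycle of the strategy runs as follows.

- Dividends are paid at the barrier $b$ until the alarm time $\sigma=\inf\{t:X_t<s\}$.
- From then on no dividends are paid. At the first jump time $T>\sigma$ of $B$, the insurer raises $(y-X_{T-})^+$ if it has not been ruined.

We set
$$\pi=\mathbb E_x\big[e^{-\delta\sigma+Q(s-X_\sigma)}\big],\qquad\zeta=1-\mathbb E_xe^{-\delta T}\ge\frac\delta{\beta+\delta}.$$

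**Lemma 2.** *Let $\phi\ge1$. Then*
$$1-\zeta\le\pi\le Ke^{-\theta}\big(e^{R(a-x)}+\zeta\big),\tag{9}$$
*and for $1\le n<\infty$,*
$$C_n(x)\le\zeta b+(1-\zeta)C_{n-1}(y)+K\delta+K\pi\big[e^\theta+(\phi-1)(1+y-s)\big].\tag{10}$$
*Furthermore, $C_0(\ell/R)\le2\ell/R+K$.*

*Proof.* The first inequality in (9) holds because $\sigma\le T$ and $X_\sigma<s$. For the second, take $\eta\in(0,1/2)$ and put
$$\chi(z)=e^{-Rz}-\eta e^{-Qz}+\big(2\eta e^{-Qz}-e^{-Rz}\big)^+\ \ge\ \eta e^{-Qz}.$$
The positive part vanishes for $z\ge-z_\eta$, where $z_\eta=\log(1/(2\eta))/(Q-R)>0$. Hence, for $z\ge0$,
$$\mathcal A\chi(z)\le\eta e^{-Qz}\big(-\beta+2\lambda\mathbb E[e^{QY};Y>z_\eta]\big).$$
Fix $\eta$ so small that the right side is negative. At the barrier the drift is removed, which adds
$$-c\chi'(b-s)\le cRe^{-R(b-s)}=cR\delta e^{-\theta}$$
to the generator. Dynkin's formula for $e^{-\delta t}\chi(X_t-s)$ and Fatou's lemma give
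$$\eta\pi\le e^{-R(x-s)}+cRe^{-\theta}\big(1-\mathbb E_xe^{-\delta\sigma}\big).$$
By (5) this implies (9).

We now bound the four contributions to the middle term of (2).

1. Before $T$ we have $X_t\le b+c(t-\sigma)^+$. The interest cost is therefore at most $\zeta b+c\delta/\beta^2$.
2. By (4) and (5), the conditional probability at time $\sigma$ of ruin before $T$ is at most $e^{-QX_\sigma}=\delta e^\theta e^{Q(s-X_\sigma)}$. This includes the case $\tau=\sigma$. Ruin thus contributes at most $me^\theta\pi$.
3. The conditional expectation of the amount raised is at most $y-X_\sigma+\lambda\mathbb EY/\beta\le K(1+y-s)e^{Q(s-X_\sigma)}$. Transaction costs contribute at most $K(\phi-1)(1+y-s)\pi$.
4. On $\{T<\tau\}$ we have $X_T\ge y$, and at most one round has been used. Since $C_{n-1}\ge0$ by Proposition 1, the future costs contribute at most $(1-\zeta)C_{n-1}(y)$.

This proves (10). Finally, take $\theta=\ell$ and $x=a(\ell)=\ell/R$. Then $s=0$, so $\sigma=\tau$ and no round is used. By (9) we have $\pi\le K\delta$, and hence $C_0(x)\le b(\ell)+m\pi/\delta\le2\ell/R+K$. $\square$

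### 2.3 Waiting for the first investor

To treat a small initial surplus we introduce
$$\mathcal MV_n(x)=\sup_{y\ge x}\{V_n(y)-\phi(y-x)\},\qquad H_n=\mathcal MV_n(0)=\frac m\delta-\inf_{y\ge0}\{C_n(y)+(\phi-1)y\}.$$
Thus $H_n\in[0,c/\delta]$ is the value of founding a company that will be allowed $n$ further rounds. We write $\|\cdot\|$ for the supremum norm on $[0,\infty)$.

**Lemma 3.** *Let $\phi\ge1$. For $1\le n\le\infty$ and $x\ge0$,*
$$|V_n(x)-p(x)H_{n-1}|\le K(1+x),\tag{11}$$
$$\|V-V_n\|\le\frac\beta{\beta+\delta}\|\mathcal MV-\mathcal MV_{n-1}\|\le\frac\beta{\beta+\delta}\|V-V_{n-1}\|.\tag{12}$$

*Proof.* Let $G_n=\max\{V_n,\mathcal MV_{n-1}\}$. Formula (1) with $T=Z$ gives
$$V_n(x)=\sup_L\mathbb E_x\Big[\int_0^{Z\wedge\tau}e^{-\delta t}dL_t+\mathbf 1_{\{Z<\tau\}}e^{-\delta Z}G_n(X_{Z-})\Big].\tag{13}$$
Since $G_\infty=\mathcal MV$ and $G_n\ge\mathcal MV_{n-1}$, this implies (12).

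Next we show that
$$H_{n-1}\le G_n(z)\le H_{n-1}+K(1+z)\qquad(z\ge0).$$
The monotonicity of $V_{n-1}$ gives $H_{n-1}\le\mathcal MV_{n-1}(z)\le H_{n-1}+\phi z$. The last assertion of Lemma 2 gives $H_{n-1}\ge H_0\ge m/\delta-K\ell$. By Proposition 1,
$$V_n(z)-H_{n-1}\le z+K\ell-C_n(z)\le z+K\ell-\Psi(z).$$
For $z\ge\ell/(2Q)$ the right side is at most $Kz$. For smaller $z$ it is at most $z$, because then $\Psi(z)\ge k\delta^{-1/2}$. This proves the bounds on $G_n$.

In (13), both the dividends and $X_{Z-}$ are at most $x+cZ$, and $\{Z<\tau\}\subset\{Z<\tau_0\}$. This gives the upper bound in (11). The choice $L=0$ gives $V_n(x)\ge(p(x)-\delta/\beta)H_{n-1}$, and hence the lower bound. $\square$

### 2.4 The extremal case $\phi=1$

**Theorem 1.** *Assume (C) and $\phi=1$. For every $\varepsilon>0$ and $x\ge0$ there are positive constants $k_{\varepsilon,x}$ and $K_\varepsilon$, the latter independent of $x$, such that for all sufficiently small $\delta$,*
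$$\frac{k_{\varepsilon,x}}\delta\le n_\varepsilon(x,\delta)\le\frac{K_\varepsilon}\delta .$$

*Proof.* Here $\mathcal MV_n(x)=x+m/\delta-\underline C_n$.

*Upper bound.* Apply Lemma 2 with $\theta\in[-\ell,0]$ and initial surplus $b(\theta)$. Since $e^{R(a-b)}=\delta\le K\zeta$, inequality (9) gives $1-\zeta\le\pi\le Ke^{-\theta}\zeta$. In particular $\zeta\ge ke^\theta$. Letting $y\to\infty$ in (10), we obtain a constant $K_2$ with
$$\underline C_n\le\zeta\big(b(\theta)+K_2\big)+(1-\zeta)\underline C_{n-1}.$$
Extend the affine function $b$ to $\mathbb R$ and define $t_n$ by $\underline C_n=b(t_n)+K_2+1$. Lemma 2 gives $t_0\le\ell+K$. As long as $t_{n-1}\ge-\ell$, the choice $\theta=t_{n-1}\wedge0$ yields $\underline C_n\le\underline C_{n-1}-\zeta$, so
$$t_n\le t_{n-1}-ke^{t_{n-1}\wedge0}.$$
After at most $K\ell$ steps we have $t_n\le0$. From then on $e^{-t_n}$ grows by at least $k$ in each step. Hence $t_{n_1}\le-\ell$ for some $n_1\le K/\delta$. With Proposition 1(d),
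$$\frac{2\ell}Q-K_1\le\underline C_\infty\le\underline C_{n_1}\le\frac{2\ell}Q+K.\tag{14}$$
Now (12) gives $\|V-V_{n_1+j}\|\le K(\beta/(\beta+\delta))^j$ for $j\ge1$, which proves the upper bound.

*Lower bound.* For $n+1\le\gamma/\delta$ put $\theta_n=\log(\gamma/(n+1))\in[-\ell,\ell]$. For $n\ge1$,
$$b(\theta_{n-1})-b(\theta_n)=\gamma\log(1+1/n)\ge e^{\theta_n}.$$
Induction with Proposition 1(a) and (b) shows that $\underline C_n\ge b(\theta_n)-K_1$. Since $b(\theta_{n-1})=2\ell/Q+\gamma\log(\gamma/(n\delta))$, we obtain from (11) and (14) that
$$V(x)-V_n(x)\ge p(x)\gamma\log\frac1{n\delta}-K(1+x)\qquad(1\le n\le\gamma/\delta).$$
The right side exceeds $\varepsilon$ when $n\delta$ is below a constant depending on $\varepsilon$ and $x$. $\square$

### 2.5 The case of positive transaction costs

From now on $\phi>1$. For $0\le n\le\infty$ we put
$$a_n=a(\ell_{n+1})=\frac\ell Q+\gamma\ell_{n+1},\qquad b_n=b(\ell_{n+1})=a_n+\frac\ell R .$$
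These levels do not depend on $\phi$.

**Proposition 2.** *For $0\le n\le\infty$,*
$$C_n(x)\ge b_n-K+ke^{R(a_n-x)}\quad(x\ge0),\qquad C_n(x)\le b_n+K\quad(x\ge a_n).\tag{15}$$

*Proof. Lower bound.* By Proposition 1(c) and $C_n\ge C_\infty$, inequality (6) holds with $\theta=0$ for every $n$. This settles $n=\infty$. For finite $n$ put
$$\xi=\frac\gamma{1+\gamma},\qquad\theta_0=\ell,\qquad\theta_n=\log(\xi\theta_{n-1}\vee1).$$
If $\theta_n>0$, then $\gamma\theta_n+e^{\theta_n}\le(1+\gamma)e^{\theta_n}=\gamma\theta_{n-1}$. So (6) for $(n-1,\theta_{n-1})$ implies condition (b) for $(n,\theta_n)$. By induction, (6) holds for every pair $(n,\theta_n)$.

It remains to compare $\theta_n$ with $\ell_{n+1}$. Choose $K_3$ with $\log(1/\xi+K_3)\le K_3$. If $\ell_n\le\theta_{n-1}+K_3$, as is true for $n=1$, then
$$\ell_n\vee1\le(1/\xi+K_3)(\xi\theta_{n-1}\vee1).$$
Taking logarithms gives $\ell_{n+1}\le\theta_n+K_3$. This inequality therefore holds for all $n$, and the lower bound follows.

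*Upper bound.* Since $C_n$ is nonincreasing, it suffices to bound $E_n=(C_n(a_n)-b_n)^+$. Lemma 2 bounds $E_0$.

For $1\le n<\infty$ apply Lemma 2 with
$$\theta=\ell_{n+1}+t,\qquad x=a_n,\qquad y=a_{n-1},$$
where $t>0$ is a constant to be chosen. For small $\delta$ we have $\theta\le\ell_2+t\le\ell$. Also $s(\theta)\le x\le b(\theta)$ and $y\ge s(\theta)$. Since $a(\theta)-a_n=\gamma t$ and $R\gamma=1-R/Q$, inequality (9) gives $\pi\le Ke^{-Rt/Q}e^{-\ell_{n+1}}$. Fix $t$ so large that
$$1-\zeta\le\pi\le\frac1{2(\ell_n\vee1)}.$$
Both $e^\theta$ and $1+y-s(\theta)$ are at most $K(\ell_n\vee1)$, so the last two terms of (10) are bounded. Moreover, $C_{n-1}(y)-b(\theta)\le E_{n-1}+\gamma\ell_n$. Therefore
$$C_n(a_n)\le b_n+\gamma t+\frac{E_{n-1}+\gamma\ell_n}{2(\ell_n\vee1)}+K.$$
Thus $E_n\le E_{n-1}/2+K$, and the sequence is bounded. For $n=\infty$ use $C_\infty\le C_j$ with a finite $j$ for which $\ell_{j+1}=0$. $\square$

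**Theorem 2.** *Assume (C) and $\phi>1$. There are $K,\delta_0>0$ such that the following holds for $\delta\le\delta_0$. For all $1\le n\le\infty$ and $x\ge0$,*
$$\Big|V_n(x)-p(x)\Big[\frac m\delta-\Big(\frac1R+\frac\phi Q\Big)\ell-\phi\gamma\,\ell_n\Big]\Big|\le K(1+x).\tag{16}$$
*For all $0\le n\le\infty$ and $x\ge a_n$,*
$$\Big|V_n(x)-\Big[x+\frac m\delta-\Big(\frac1R+\frac1Q\Big)\ell-\gamma\,\ell_{n+1}\Big]\Big|\le K.\tag{17}$$

*Proof.* Formula (17) follows at once from (15). Because $\phi>1$, the function $z\mapsto ke^{-Rz}+(\phi-1)z$ is bounded below on $\mathbb R$. Hence (15) also gives
$$\Big|\inf_{y\ge0}\{C_n(y)+(\phi-1)y\}-b_n-(\phi-1)a_n\Big|\le K.$$
This says that $|H_n-(m/\delta-\ell/R-\phi a_n)|\le K$. Inserting it into (11) proves (16). $\square$

**Remark.** By (17), a well capitalized insurer bears costs of $2\ell/R+O(1)$ without funding and of $(1/R+1/Q)\ell+O(1)$ with unlimited funding. A single round achieves this entire saving, apart from a term of order $\log\log(1/\delta)$. The shift of the index between (16) and (17) reflects that an insurer with little capital spends one round on the first investor.

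Theorem 2 shows that the loss is bounded after $\log^*(1/\delta)$ rounds. To make it arbitrarily small we need one more step, which merges small fundings.

**Theorem 3.** *Assume (C) and $\phi>1$. There are $K,\delta_0>0$ such that*
$$\big\|V-V_{\log^*(1/\delta)+2+j}\big\|\le\frac K{\sqrt j}\qquad(j\ge1,\ \delta\le\delta_0).\tag{18}$$
*For every fixed $\varepsilon>0$ and $x\ge0$,*
$$n_\varepsilon(x,\delta)=\log^*\frac1\delta+O(1)\qquad(\delta\to0).$$

*Proof.* Put $n_0=\log^*(1/\delta)$. Then $\ell_{n_0+1}=0$, so $a_{n_0}=a_\infty$ and $b_{n_0}=b_\infty$.

*Step 1: the funding targets.* Fix $x\ge0$. The supremum in $\mathcal MV(x)$ is attained at a minimizer $y$ of $C_\infty(y)+(\phi-1)y$ over $[x,\infty)$. If $y<a_\infty$, then $a_\infty$ is a competitor, and (15) gives
$$b_\infty-K+ke^{R(a_\infty-y)}\le C_\infty(y)\le b_\infty+K+(\phi-1)(a_\infty-y).$$
Hence in every case
$$(a_\infty-y)^+\le K,\qquad C_\infty(y)\le b_\infty+K.\tag{19}$$
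Using the target $y\vee a_\infty$ in $\mathcal MV_{n_0}(x)$, we get
$$\mathcal MV(x)-\mathcal MV_{n_0}(x)\le C_{n_0}(y\vee a_\infty)-C_\infty(y)+(\phi-1)(a_\infty-y)^+\le K.$$
By (12), $\|V-V_{n_0+1}\|\le K$.

*Step 2: good strategies raise little capital.* Let $y$ be as in Step 1 and let $h\in(0,1]$. Take an unrestricted strategy with $J(y;L,f)\ge V(y)-h$. By (19), its cost $y+m/\delta-J(y;L,f)$ is at most $b_\infty+K$.

Now evaluate the same strategy at the price $\phi'=(1+\phi)/2>1$. Proposition 2 applies to $\phi'$ with the same $b_\infty$, so this second cost is at least $b_\infty-K$. The two costs differ by $(\phi-\phi')\,\mathbb E_y\int_0^\tau e^{-\delta t}dI_t$. Hence
$$\mathbb E_y\int_0^\tau e^{-\delta t}dI_t\le K.\tag{20}$$

*Step 3: rounding.* Put $\tilde I_t=h\lceil I_t/h\rceil$. This process jumps only when $I$ does. Its jump height is a function of $I_{t-}$ and $f_t$, and is thus previsible. Since $0\le\tilde I-I<h$, integration by parts gives
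$$\int_0^te^{-\delta u}\,d(\tilde I_u-I_u)\le h\qquad(t\ge0).\tag{21}$$
Let $T$ be the time of the $j$-th jump of $\tilde I$, and let $\tau$ still denote the ruin time of the original strategy. Every jump of $\tilde I$ has size at least $h$. So (20) and (21) yield
$$jh\,\mathbb E_y[e^{-\delta T};T<\tau]\le K+1.$$

Use $L$ and $\tilde I$ up to time $T\wedge\tau$. This takes at most $j$ rounds, and it is admissible because the surplus is never below $X$. The value functions are nonnegative and nondecreasing, so the right inequality in (1) gives
$$V_{n_0+1+j}(y)\ge\mathbb E_y\Big[\int_0^{T\wedge\tau}e^{-\delta t}(dL_t-\phi\,d\tilde I_t)+\mathbf 1_{\{T<\tau\}}e^{-\delta T}V_{n_0+1}(X_T)\Big].$$
We compare this with the left inequality in (1) for the original strategy. Using (21) and Step 1, we find
$$V(y)-V_{n_0+1+j}(y)\le(1+\phi)h+\|V-V_{n_0+1}\|\,\mathbb E_y[e^{-\delta T};T<\tau]\le(1+\phi)h+\frac K{jh}.$$
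Take $h=j^{-1/2}$. Since $y$ is the optimal target for an arbitrary $x$, it follows that $\|\mathcal MV-\mathcal MV_{n_0+1+j}\|\le K/\sqrt j$. Now (12) proves (18), and with it the upper bound for $n_\varepsilon$.

*Step 4: necessity.* By (16),
$$V(x)-V_n(x)\ge\phi\gamma p(x)\ell_n-2K(1+x)\qquad(n\ge1).$$
For $n=n_\varepsilon(x,\delta)\vee1$, this bounds $\ell_n$ by a constant depending on $\varepsilon$ and $x$ but not on $\delta$. A bounded number of further logarithms brings that constant down to at most $1$. Hence $\log^*(1/\delta)\le n_\varepsilon(x,\delta)+O(1)$. $\square$

## 3 Verification theorem

It remains to prove the comparison result used in Proposition 1. Its proof relies only on (2).

**Theorem 4.** *Let $\phi\ge1$ and $0\le n\le\infty$. Every $n$-subsolution $w$ satisfies $w\le C_n$ on $[0,\infty)$.*

*Proof.* Fix $(L,f)\in\Theta_n$. If $1\le n<\infty$, let $T$ be the time of the first round. Otherwise let $T=\infty$. For $t\le T\wedge\tau$ define
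$$W_t=\begin{cases}w(X_t),&t<T\wedge\tau,\\ m/\delta+X_\tau,&t=\tau<T,\\ \underline C_{n-1},&t=T<\tau,\end{cases}$$
and
$$\Lambda_t=\int_0^te^{-\delta u}\big(\delta X_u\,du+(\phi-1)\,dI_u\big)+e^{-\delta t}W_t .$$
We bound the increments of $\Lambda$ from below.

*Between jumps of $N$ and $B$* we have $X_{t+h}\le X_t+ch$, and therefore $w(X_{t+h})\ge w(X_t+ch)$. So $t\mapsto w(X_t)$ becomes nondecreasing after adding a linear function, and its derivative is almost everywhere at least $cw'(X_t)$. Thus $dw(X_t)\ge cw'(X_t)\,dt$ as measures. This covers all dividend payments, including lump sums.

*At a jump of $B$* the process $\Lambda$ changes by at least $-e^{-\delta t}\Delta_n(X_{t-})$, by the definition of $\Delta_n$.

*At a claim of size $Y$* it changes by at least
$$e^{-\delta t}\Big[w(X_{t-}-Y)-w(X_{t-})-\Big(Y-\frac m{2\delta}\Big)^+\Big].$$
This is clear if the claim does not cause ruin. If it does, the bound follows from $m/\delta+X_\tau\ge m/\delta-Y$ and $w\le m/(2\delta)$. Since $(Y-z)^+\le Y^2/(4z)$ for $z>0$, we have $\lambda\mathbb E(Y-m/(2\delta))^+\le\omega\delta$.

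These lower bounds are integrable, because $w$ is bounded on $[0,\infty)$ and grows at most quadratically. The compensation formula and (3) give
$$\mathbb E_x\Lambda_{t\wedge T\wedge\tau}\ge w(x)+\mathbb E_x\int_0^{t\wedge T\wedge\tau}e^{-\delta u}\big[(\mathcal A-\delta)w(X_u)+\delta X_u-\beta\Delta_n(X_u)-\omega\delta\big]du\ge w(x).$$
Let $t\to\infty$. The integral in $\Lambda$ converges monotonically. The terminal term is dominated by a constant plus $\int_0^\infty e^{-\delta u}dS_u$, which is integrable. Since $\underline C_{n-1}\le C_{n-1}(X_T)$ on $\{T<\tau\}$, the limit is at most the middle term of (2). Hence $w(x)\le x+m/\delta-J(x;L,f)$, and the assertion follows by optimizing over $\Theta_n$. $\square$

## 4 Numerical illustration

We take the parameters of the example in [13]: $c=1.5$, $\lambda=1$, $\beta=2$, $\phi=1.5$, and exponential claims with parameter $1.5$. Then
$$m=R=\tfrac56,\qquad Q=\tfrac14(\sqrt{33}-1)\approx1.186,\qquad\gamma\approx0.357.$$
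For $\delta=0.02$ our levels are $a_\infty\approx3.30$ and $b_\infty\approx7.99$. The exact thresholds computed in [13] are $3.17$ and $6.85$.

The table shows the term $\gamma\ell_{n+1}$. By (17), this is the loss of a well capitalized insurer that is limited to $n$ rounds, up to a bounded remainder.

| $\delta$ | $n=0$ | $n=1$ | $n=2$ | $n=3$ | $\log^*(1/\delta)$ |
|---|---|---|---|---|---|
| $0.02$ | 1.40 | 0.49 | 0.11 | 0 | 3 |
| $10^{-6}$ | 4.93 | 0.94 | 0.34 | 0 | 3 |
| $10^{-12}$ | 9.86 | 1.18 | 0.43 | 0.06 | 4 |

We have not tracked the constants, and the remainders may be as large as these entries. The table therefore shows how slowly the losses grow and should not be read as a numerical approximation of them. From the first row to the last, the expected number $\beta/\delta$ of investors within the discounting horizon rises from $100$ to $2\cdot10^{12}$, while $\log^*(1/\delta)$ rises by one.
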